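# How far clique-circulants reach: rank facets for graphs of touching circular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract** Oriolo and Stauffer proved that the rank facets of the stable set polytope of a fuzzy circular interval graph come from cliques and clique-circulants. We locate the limit of this description in a hierarchy of graph classes. In $\mathcal A_k$, vertices are arcs of a circle, arcs with the same initial or the same final point coincide, adjacency is free between arcs that only touch, and at most $k$ arcs touch in a row. The class $\mathcal A_1$ consists of the circular-arc graphs, and $\mathcal A_2$ contains the fuzzy circular interval graphs. We describe all rank facets in $\mathcal A_3$. They still come from cliques and clique-circulants, which need no longer be quasi-line. In $\mathcal A_4$ this fails for every stability number at least three. We also show that rank inequalities can be separated in polynomial time for fuzzy circular interval graphs. In $\mathcal A_4$, separation is NP-hard and the rank relaxation of an $N$-vertex graph can have extension complexity $2^{\Omega(N/\log N)}$, even when all rank facets come from cliques and clique-circulants. If touching is unrestricted, rank inequalities encode the kernels of arbitrary uniform hypergraphs.

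**Keywords** Stable set polytope · Rank facets · Circular-arc graphs · Circulant graphs · Separation

**Mathematics Subject Classification** 90C57

## Preliminary

Graphs are finite and simple. For $G=(V,E)$ we put $N=|V|$. For $Q\subseteq V$ we write $\alpha(Q)=\alpha(G[Q])$ and $x(Q)=\sum_{v\in Q}x_v$. The subgraph $G[Q]$ is *$\alpha$-maximal* if adding any vertex to $Q$ increases $\alpha(Q)$. Two sets are *complete* to each other if all edges between them are present.

The *rank inequalities* $x(Q)\le\alpha(Q)$, together with $x\ge0$, define a relaxation $RSTAB(G)$ of the stable set polytope $STAB(G)$. The graph $G$ is *facet-producing* if $x(V)\le\alpha(G)$ is a facet of $STAB(G)$. It is *rank-minimal* if, in addition, no proper induced subgraph with the same stability number is facet-producing. We set
$$K(G)=\{w\in\mathbb R^V: w(S)=0\text{ for every maximum stable set }S\}.$$

A valid inequality with positive right-hand side is a facet exactly when its tight stable sets span $\mathbb R^V$. This gives the first of two standard facts.

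**Fact 1** *$G$ is facet-producing if and only if $K(G)=\{0\}$. For $Q\neq\emptyset$, the inequality $x(Q)\le\alpha(Q)$ is a facet of $STAB(G)$ if and only if $G[Q]$ is facet-producing and $\alpha$-maximal.*

**Fact 2** *If $\alpha(G)\ge2$ and $V$ can be partitioned into $\alpha(G)$ cliques, then $G$ is not facet-producing.*

Indeed, the difference of the incidence vectors of two of the cliques lies in $K(G)$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system that projects onto $P$. *Arcs* are closed, have positive length and are not the whole circle. They run clockwise from an *initial* to a *final* point.

## 1 Introduction

For $n\ge2p$, the *$(n,p)$-circulant* has vertex set $\mathbb Z_n$, with two vertices adjacent when their cyclic distance is less than $p$. Trotter [16] determined which circulants are facet-producing. Galluccio and Sassano [8] showed that the rank-minimal claw-free graphs are singletons, certain line graphs and certain circulants.

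For the fuzzy circular interval graphs of Chudnovsky and Seymour [5], Oriolo and Stauffer [13] went from the minimal rank facets to all rank facets. They used the following notion.

**Definition 1** Let $n\ge2p\ge4$. A graph is an *$(n,p)$-clique-circulant* if its vertices can be partitioned into cliques $Q_i$, $i\in\mathbb Z_n$, so that:

- (i) $Q_i$ and $Q_j$ are complete to each other when $i\ne j$ have cyclic distance less than $p$;
- (ii) some vertices $v_i\in Q_i$, $i\in\mathbb Z_n$, induce an $(n,p)$-circulant.

In [13] the graph must also be *quasi-line*, that is, every neighborhood must be a union of two cliques. We drop this requirement.

By [13, Theorem 9], the rank facets of a fuzzy circular interval graph are given by its maximal cliques and its $\alpha$-maximal $(n,p)$-clique-circulants with $p\nmid n$. The non-rank facets of these graphs are clique family inequalities [6], and later work associated them with circulants too [14,15]. Separation routines and extended formulations for $STAB(G)$ are known for claw-free graphs [7]. All these results stay within claw-free graphs. We know of no earlier description of the rank facets of general circular-arc graphs.

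We ask how much of the definition of a fuzzy circular interval graph the description needs. To measure this, we use the following classes.

**Definition 2** A *model* of $G$ assigns an arc $I_v$ of a circle to each vertex $v$ so that:

- (M1) two arcs with the same initial point, or with the same final point, coincide;
- (M2) distinct vertices are adjacent if the interiors of their arcs meet, and nonadjacent if their arcs are disjoint.

A *chain* is a sequence of arcs of the model, repetitions allowed, each starting where the previous one ends. The class $\mathcal A_k$ consists of the graphs with a model whose chains have at most $k$ arcs.

These classes are closed under induced subgraphs. The class $\mathcal A_1$ is that of circular-arc graphs, and fuzzy circular interval graphs lie in $\mathcal A_2$.

Our main result is that cliques and clique-circulants give all rank facets throughout $\mathcal A_k$ **if and only if $k\le3$**. Section 3 gives the complete description for $\mathcal A_3$ (Theorem 3). It has one new condition: every vertex of the clique-circulant must lie in one of its maximum stable sets. Section 4.1 gives the counterexamples in $\mathcal A_4$ (Theorem 4). They violate the definition of a fuzzy circular interval graph at only two points of the circle.

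One motivation given in [13] for describing facets combinatorially is separation. Separating over $STAB(G)$ does not decide whether a *rank* inequality is violated, and in general graphs even circulant inequalities are hard to separate [4]. In Sect. 4.2 we separate rank inequalities in polynomial time for fuzzy circular interval graphs (Theorem 5). We then give lower bounds for graphs in $\mathcal A_4$ whose rank facets still come from cliques and quasi-line clique-circulants (Theorem 6). Section 5 shows that, with unrestricted chains, the facet question contains the column rank question for every uniform hypergraph with edges of size at least three (Theorem 7).

The proof of Theorem 3 uses neither [8] nor the extension algorithm of [13]. It rests on a periodic orbit of the greedy successor map, a device from the circular-arc algorithms of Hsu and Tsai [10]. A related reduction to evenly spaced arcs appears in [1]. The network behind Theorem 5 adapts the circular networks of [3,6].

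## 2 Graphs of touching arcs

**Definition 3** [5] A graph is *fuzzy circular interval* if there are a map $\Phi$ from its vertices to a circle and a family $\mathcal I$ of arcs with the following properties.

- (i) No member of $\mathcal I$ contains another.
- (ii) No two members share an endpoint.
- (iii) Vertices $u,v$ are adjacent if $\Phi(u),\Phi(v)$ lie in a common member without being its two ends. They are nonadjacent if $\Phi(u),\Phi(v)$ lie in no common member.

A model is *proper* if no arc strictly contains another, and *unit* if all arcs have the same length. The vertices with a given arc form a clique, the *class* of that arc. By (M1), every arc has at most one predecessor and one successor in a chain. If chains are bounded, the distinct arcs therefore split into maximal chains.

**Lemma 1** *Every fuzzy circular interval graph has a proper model with chains of at most two arcs. Conversely, a unit model with bounded chains gives a pair $(\Phi,\mathcal I)$ satisfying (i) and (iii) of Definition 3. Condition (ii) fails at $k-2$ points for each maximal chain of $k\ge3$ arcs, and nowhere else.*

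The proof is in Appendix A. The next lemma is the step that fails for chains of four arcs.

**Lemma 2** *Every $G\in\mathcal A_3$ has a model with chains of at most three arcs and a set $R$, containing one vertex of each class, such that two vertices of $R$ are adjacent exactly when the interiors of their arcs meet.*

*Proof* Each displacement below is smaller than every distance between two distinct current endpoints.

Let $A,B,C$ be the classes of a chain of three arcs, and suppose that no vertex of $B$ has non-neighbors in both $A$ and $C$. Move back the initial point of those vertices of $B$ that are complete to $A$. The other vertices of $B$ are complete to $C$; move their final point forward. This preserves (M1) and (M2), and replaces the chain by chains of at most two arcs. Do this wherever possible.

Next, whenever the classes $A,B$ of a maximal chain of two arcs are complete to each other, move the final point of $A$ forward.

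In every remaining maximal chain we can choose one vertex from each class so that consecutive choices are nonadjacent. These vertices form $R$. □

We call the vertices of $R$ *representatives*.

## 3 Up to three arcs: clique-circulants suffice

**Theorem 1** [16] *For $n\ge2p\ge4$, the $(n,p)$-circulant has stability number $\lfloor n/p\rfloor$. It is facet-producing if and only if $p\nmid n$.*

In this section the circle is $\mathbb R/\mathbb Z$. Each arc lifts to a family of real intervals, which are integer translates of one another.

**Lemma 3** *Given a model of a nonempty graph, there are coprime integers $1\le p\le n\le N$ and lifted intervals $J_i=[s_i,e_i]$, $i\in\mathbb Z$, with $e_i$ strictly increasing and $J_{i+n}=J_i+1$, such that:*

- *(a) every lifted interval $[s,e]$ with $s\ge e_i$ has $e\ge e_{i+p}$;*
- *(b) $e_{i-p}\le s_i<e_{i-p+1}$.*

*Proof* Among the lifted intervals starting at or after the end of $J$, let $g(J)$ be the one that ends first. It is unique by (M1). The map $g$ commutes with integer translations and is nondecreasing in the order of right ends.

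The induced map on arcs has a cycle, say of length $n$. List all lifts of its arcs by increasing right end as $(J_i)$. On this list $g$ is a nondecreasing bijection, so $g(J_i)=J_{i+p}$ for some $p\ge1$. We took a single cycle, so $\gcd(n,p)=1$. Also $p\le n$, because $J_i+1$ starts after $J_i$ ends.

The definition of $g$ gives (a) and the first inequality of (b). If $s_i\ge e_{i-p+1}$, then (a) would give $e_i\ge e_{i+1}$, a contradiction. □

The *level* $h(J)$ of a lifted interval $J=[s,e]$ is the index $i$ with $e_{i-p}\le s<e_{i-p+1}$. Thus $h(J_i)=i$ and $h(J+1)=h(J)+n$. By (a), $e\ge e_{h(J)}$. Hence
$$h(J')\ge h(J)+p\quad\text{whenever }J'\text{ starts at or after the end of }J.\tag{1}$$

**Lemma 4** *Let $G\in\mathcal A_3$, and apply Lemma 3 to the model of Lemma 2. Then $\alpha(G)=\lfloor n/p\rfloor$. If $p=1$, then $V$ can be partitioned into $\alpha(G)$ cliques. If $p\ge2$ and $\alpha(G)\ge2$, then $G$ is an $(n,p)$-clique-circulant, and the representatives $v_i$ of the intervals $J_i$ induce its circulant.*

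*Proof* Let $Q_i$ consist of the vertices whose lifts have level $i$ modulo $n$. The arcs of a stable set $S$ have disjoint interiors. Going once around the circle and applying (1) at each step gives $p|S|\le n$. For $|S|=2$, the same argument shows that the two levels have cyclic distance at least $p$. So the $Q_i$ are cliques and satisfy Definition 1(i).

If $p\le j-i\le n-p$, then (b) gives $e_i\le s_j$ and $e_j\le s_{i+n}$. The representatives $v_i,v_j$ are therefore nonadjacent. This gives Definition 1(ii), and a stable set $\{v_0,v_p,v_{2p},\dots\}$ of size $\lfloor n/p\rfloor$. □

**Theorem 2** *Let $G\in\mathcal A_3$ and $\alpha=\alpha(G)\ge2$. The following are equivalent.*

- *(i) $G$ is facet-producing.*
- *(ii) Every vertex lies in a maximum stable set, and $V$ cannot be partitioned into $\alpha$ cliques.*
- *(iii) Every vertex lies in a maximum stable set, and $G$ is an $(n,p)$-clique-circulant with $p\nmid n$.*

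*Proof* Facts 1 and 2 give (i)⇒(ii). Lemma 4 gives (ii)⇒(iii), since there $\gcd(n,p)=1$.

Assume (iii). The $n$ cliques $Q_i\cup\dots\cup Q_{i+p-1}$ cover each vertex $p$ times, so $G$ has the same stability number as its circulant. By Theorem 1 and Fact 2, that circulant cannot be partitioned into $\alpha$ cliques. This gives (ii).

It remains to prove (ii)⇒(i). Use the notation of Lemma 4. We have $p\ge2$ and $n=\alpha p+r$ with $r\ge1$. Let $w\in K(G)$. By Theorem 1, $w(v_i)=0$ for all $i$.

**Claim 1** *$w(u)=0$ if $u\in R$, or if no arc ends at the initial point of $I_u$.*

Let $J=[s,e]$ be a lift of $I_u$, of level $i$.

Suppose first that $e\ge e_{i+1}$. Since $s_{i+1}\ge e_{i-p+1}>s$, the intervals $J_{i+1}$ and $J$ differ. By (M1) their right ends differ too, so $J_{i+1}$ lies in the interior of $J$. Take a maximum stable set containing $u$ and replace $u$ by $v_{i+1}$. The result is stable, so $w(u)=w(v_{i+1})=0$.

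Suppose now that $e<e_{i+1}$. The intervals
$$J_{i-(\alpha-1)p},\ \dots,\ J_{i-p},\ J$$
follow one another with disjoint interiors. The next translate of the first is $J_{i+p+r}$, and $s_{i+p+r}\ge e_{i+r}>e$. So the corresponding $\alpha$ arcs have disjoint interiors, and $I_u$ can meet another of them only at its initial point. Under either hypothesis of the claim, $\{v_{i-(\alpha-1)p},\dots,v_{i-p},u\}$ is stable. Hence $w(u)=0$. *(end of the claim)*

Reflect the model, keep $R$, and repeat the argument. This shows that $w(u)=0$ also when no arc starts at the final point of $I_u$.

Any remaining vertex $u$ belongs to the middle class of a chain of three arcs. Take a maximum stable set containing $u$, and replace each of its vertices outside this chain by its representative. The set stays stable, since arcs of different maximal chains share no endpoint. We have shown that $w$ vanishes on all its vertices other than $u$, so $w(u)=0$. Therefore $K(G)=\{0\}$. □

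Together with Fact 1, this gives the description.

**Theorem 3** *Let $G\in\mathcal A_3$, for instance a circular-arc graph, and let $Q\ne\emptyset$. Then $x(Q)\le\alpha(Q)$ is a facet of $STAB(G)$ if and only if $G[Q]$ is*

- *a maximal clique, or*
- *an $\alpha$-maximal $(n,p)$-clique-circulant with $p\nmid n$, each of whose vertices lies in a maximum stable set of $G[Q]$.*

For quasi-line clique-circulants with $p\nmid n$, the last condition follows from [13, Theorem 4]. In general it is needed. The 5-wheel is a circular-arc graph and a $(5,2)$-clique-circulant, but its hub lies in no maximum stable set.

## 4 Four arcs: the limits of description and separation

### 4.1 Rank facets that are not clique-circulants

**Theorem 4** *For every $\alpha\ge3$ there are infinitely many rank-minimal graphs with stability number $\alpha$ that are not clique-circulants. Each has a unit model in which one maximal chain has four arcs and all others have one.*

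*Proof* Let $m\ge2$ and $k=2\alpha-3$. Take cliques $X=\{x_0,\dots,x_m\}$ and $Y=\{y_0,\dots,y_m\}$. Join them completely, except for the $2m+1$ consecutive pairs of the sequence
$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_m,\ y_m.\tag{2}$$
Add a path $z_1\dots z_k$. Join $z_1$ to $Y-y_m$, and join $z_k$ to $X-x_0$. The resulting graph $G$ has $N=2\alpha+2m-1$ vertices. It arises from an odd antihole by vertex splitting and odd subdivision, which are familiar operations on facets [2].

Take a circle of length $3+\frac23(k-1)$. Give $X$ the arc $[1,2]$, give $Y$ the arc $[2,3]$, and give $z_j$ the unit arc starting at $3+\frac23(j-1)$. Then $z_k$ has the arc $[0,1]$. This is a model, and its only nontrivial maximal chain is $z_k,X,Y,z_1$.

A stable set has at most two vertices in $X\cup Y$. It has at most $\alpha-1$ on the path, with equality only for $Z=\{z_1,z_3,\dots,z_k\}$. Only $x_0$ or $y_m$ can be added to $Z$, and these two are adjacent. So $\alpha(G)=\alpha$, and the maximum stable sets are:

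1. $Z+x_0$ and $Z+y_m$;
2. $\{x_0,y_0\}$ with one of the $\alpha-1$ maximum stable sets of $z_2\dots z_k$;
3. $\{x_m,y_m\}$ with one of the $\alpha-1$ maximum stable sets of $z_1\dots z_{k-1}$;
4. one of the other $2m-1$ consecutive pairs of (2), with $\{z_2,z_4,\dots,z_{k-1}\}$.

There are exactly $N$ of them.

Let $w\in K(G)$. The sets of types 2 and 3 force a common value $t$ on all $z_j$. All consecutive pairs of (2) then have weight $-(\alpha-2)t$, so $w$ is constant on $X$ and on $Y$. By type 1, both constants equal $-(\alpha-1)t$. Thus $2(\alpha-1)t=(\alpha-2)t$, so $t=0$ and $w=0$. Hence $G$ is facet-producing.

To prove minimality, we first exhibit partitions of $G-v$ into $\alpha$ cliques.

- For $v=z_j$ with $j$ odd, use $X$, $Y$ and $\alpha-2$ path edges.
- For $v=z_j$ with $j$ even, use $X-x_0+z_k$, $Y-y_m+z_1$, $\{x_0,y_m\}$ and $\alpha-3$ path edges.
- For $v\in\{x_0,y_0\}$, use $X-x_0+z_k$, $(Y+x_0)-v$ and $\alpha-2$ path edges. The case $v\in\{x_m,y_m\}$ is symmetric.

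Suppose that $G[T]$ is facet-producing and $\alpha(T)=\alpha$. By Fact 2, $T$ contains all the vertices just considered. If it omits $j\ge1$ vertices, they are interior terms of (2), and so they meet at least $j+1$ consecutive pairs. Then $G[T]$ has fewer than $|T|$ maximum stable sets, which is impossible. Thus $G$ is rank-minimal.

Finally, suppose that $G$ is an $(n,p)$-clique-circulant. Fact 2 gives $p\nmid n$. By Theorem 1 and minimality, $G$ equals its circulant. But $G$ is not regular, since $z_2$ has degree $2$ and $x_0$ has degree $2m$. □

These graphs also show that (M1) cannot be dropped from Theorem 3, even for chains of two arcs. Give $x_0$ the arc $[1.1,2]$ and the rest of $X$ the arc $[0.9,2]$. Give $y_m$ the arc $[2,2.9]$ and the rest of $Y$ the arc $[2,3.1]$. Then (M2) holds, and arcs touch only at the point $2$.

### 4.2 The complexity of the rank relaxation

**Theorem 5** *Let $G$ be a fuzzy circular interval graph, given with a pair $(\Phi,\mathcal I)$. Then separation over $RSTAB(G)$ takes polynomial time, and $\operatorname{xc}(RSTAB(G))$ is polynomial in $N$.*

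The proof is in Appendix B. We now show that one chain of four arcs is enough for strong lower bounds.

**Theorem 6** *Let $\mathcal G$ be the class of graphs with a model that uses only the arcs $[i,i+1]$, $i=0,1,2,3$, on a circle of length $7/2$.*

- *(i) For $G\in\mathcal G$, every rank facet comes from a clique or a quasi-line clique-circulant, and $\operatorname{xc}(STAB(G))=O(N^3)$.*
- *(ii) Given $G\in\mathcal G$ and a rational vector $x$, deciding whether $x\in RSTAB(G)$ is coNP-complete.*
- *(iii) There are arbitrarily large $G\in\mathcal G$ with $\operatorname{xc}(RSTAB(G))\ge2^{\Omega(N/\log N)}$.*

*Proof* Let $X_i$ be the class of $[i,i+1]$. A *link* is a nonadjacent pair in consecutive classes, directed from $X_i$ to $X_{i+1}$. There are no edges between $X_0$ and $X_2$, or between $X_1$ and $X_3$. The three cliques $X_0\cup X_3$, $X_1$, $X_2$ cover $V$. So $\alpha(G)\le3$, and the stable triples are exactly the directed paths of two links.

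(i) The polytope $STAB(G)$ has $O(N^3)$ vertices, which bounds its extension complexity. By Fact 2, no rank facet has right-hand side $3$.

Let $\alpha(Q)=2$ and work in $G[Q]$. No vertex has both an incoming and an outgoing link. Shift forward by $1/10$ the arcs of $X_0$ and of the vertices of $X_1$ with an incoming link. Shift backward by $1/10$ the arcs of $X_3$ and of the vertices of $X_2$ with an outgoing link. The two ends of each link move together, so the new overlaps involve only adjacent vertices. We obtain a unit model with chains of at most two arcs. By Lemma 1, $G[Q]$ is fuzzy circular interval, hence quasi-line [5]. Theorem 2 completes the proof of (i).

For (ii) and (iii), start with any graph $H_0$. Replace each edge by a path with five edges, obtaining $H$. Then $\alpha(H)=\alpha(H_0)+2|E(H_0)|$. Also, $STAB(H_0)$ is a projection of the face of $STAB(H)$ on which each new path contributes two inner vertices.

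Put $U_1=V(H_0)$, and place the inner vertices of each path in $U_2,U_3,U_4,U_5$, in order. Let $F$ be the set of edges of $H$ between $U_5$ and $U_1$. With five new vertices $W=\{a,b,b',c,d\}$, define $G\in\mathcal G$ by
$$X_0=U_1+a,\qquad X_1=U_2\cup U_4\cup F\cup\{b,b'\},\qquad X_2=(U_3\cup U_5)+c,\qquad X_3=\{d\}.$$
Its links are:

- the edges of $H$ outside $F$;
- $u\to f\to u'$ for each $f=uu'\in F$ with $u\in U_1$;
- all pairs from $a$ to $U_4+b$, from $U_2+b'$ to $c$, and from $U_3$ to $d$.

The non-edges within $W$ are $ab,bd,db',b'c,ca$, so $W$ induces a 5-cycle. Writing $u_j$ for a vertex of $U_j$, the stable triples have the forms
$$u_1u_2c,\quad u_1u_2u_3,\quad au_4u_3,\quad au_4u_5,\quad u_1fu_5,\quad u_2u_3d,\quad u_4u_3d.$$
Each contains both ends of an edge of $H$. Conversely, an edge outside $F$ forms a stable triple with a vertex of $W$, and an edge $f\in F$ forms one with the vertex $f$.

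Let $D=V(H)\cup F$ and $\mathcal D=\{U\subseteq D:\alpha(W\cup U)=2\}$. This family contains all singletons and is closed under subsets. Let $P$ be the convex hull of its incidence vectors. The face of $P$ on which all coordinates in $F$ equal $1$ is a copy of $STAB(H)$. Moreover,
$$\max_{U\in\mathcal D}|U|=\alpha(H)+|F|.\tag{3}$$
For the upper bound, note that $U\cap V(H)$ spans only edges of $F\setminus U$. It therefore has at most $\alpha(H)+|F\setminus U|$ vertices.

Put $\delta=1/(5|D|)$. For $y\in\mathbb R^D$, let $x^y$ equal $(2-\delta)/5$ on $W$ and $\delta y$ on $D$. Define
$$P^*=\{y\ge0: y(U)\le1\text{ for all }U\in\mathcal D\}.$$

**Claim 2** *$x^y\in RSTAB(G)$ if and only if $y\in P^*$.*

For $U\in\mathcal D$, the rank inequality of $W\cup U$ reads $y(U)\le1$. This proves necessity.

Conversely, let $y\in P^*$. All its coordinates are at most $1$, so $x^y(D)\le1/5$. A clique has weight at most $4/5+1/5$. A set that misses a vertex of $W$ has weight at most $8/5+1/5<2$. The whole graph has weight less than $3$. The only remaining rank inequalities are those of the sets $W\cup U$ with $U\in\mathcal D$. *(end of the claim)*

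(ii) Take $y$ constant, equal to $1/(t+|F|)$. By (3) and Claim 2, $x^y\in RSTAB(G)$ exactly when $\alpha(H)\le t$. This proves coNP-hardness. A violated rank inequality can be checked in polynomial time, because $\alpha(G)\le3$.

(iii) By Claim 2, $P^*$ is affinely equivalent to a section of $RSTAB(G)$. Antiblocking duality gives $P=\{z\ge0:z^Ty\le1\text{ for all }y\in P^*\}$. Dualizing the maximization of $z^Ty$ over an extension of $P^*$, as in [11], gives $\operatorname{xc}(P)\le\operatorname{xc}(P^*)+|D|+1$. Hence
$$\operatorname{xc}(RSTAB(G))\ge\operatorname{xc}(STAB(H_0))-N.$$
Göös, Jain and Watson [9] constructed graphs $H_0$ of bounded degree and arbitrarily large order $h$ with $\operatorname{xc}(STAB(H_0))\ge2^{\Omega(h/\log h)}$. For these graphs $N=\Theta(h)$. □

## 5 Closed chains and a question on separation

A chain may close up if it is not bounded. The criterion $p\nmid n$ then gives way to arbitrary linear algebra. For a hypergraph $\mathcal H=(U,\mathcal E)$, put
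$$K(\mathcal H)=\{w\in\mathbb R^U:w(e)=0\text{ for all }e\in\mathcal E\}.$$

**Theorem 7** *Let $\alpha\ge3$, and let $\mathcal H$ be a nonempty $\alpha$-uniform hypergraph without isolated vertices. There is a graph $G$ with a unit model, stability number $\alpha$ and $O(\alpha^2|\mathcal E|)$ vertices, including those of $U$, such that:*

- *(i) restriction to $U$ is an isomorphism from $K(G)$ onto $K(\mathcal H)$;*
- *(ii) $G$ is rank-minimal if $K(\mathcal H)=\{0\}$ and every proper nonempty $\mathcal F\subset\mathcal E$ covers more than $|\mathcal F|$ vertices.*

*Property (i) also holds for a $(2\alpha+1,2)$-clique-circulant $G'$ with a unit model, in which every vertex lies in a maximum stable set.*

*Proof* Put $n=2\alpha+1$. On a circle of length $n/2$, let $L_j$ be the class of $[j,j+1]$, for $j\in\mathbb Z_n$. A link is now a nonadjacent pair directed from $L_j$ to $L_{j+1}$.

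At most $\alpha$ of these arcs have disjoint interiors. All endpoints are multiples of $1/2$, so $\alpha$ such arcs leave a single gap. The stable sets of size $\alpha$ are therefore exactly the directed paths of links with $\alpha$ vertices.

Place $U$ in $L_0$. For each edge $e=\{u_0,\dots,u_{\alpha-1}\}$, add a new directed path $a_1\dots a_\ell$, where $\ell=(\alpha-1)(n+1)$ and $a_t\in L_t$. Add the links $u_k\to a_{kn+1}$ for $0\le k<\alpha$. There are no other links. The maximum stable sets belonging to $e$ are of two kinds:
$$\{a_t,\dots,a_{t+\alpha-1}\}\qquad\text{and}\qquad\{u_k,a_{kn+1},\dots,a_{kn+\alpha-1}\}.$$

(i) A vector $w$ has sum zero on all sets of the first kind exactly when $w(a_t)=\omega(t)$ for a function $\omega$ on $\mathbb Z_\alpha$ with sum zero. Since $n\equiv1\pmod\alpha$, the second kind then requires $w(u_k)=\omega(k)$. So a vector on $U$ extends to this path exactly when $w(e)=0$, and the extension is unique.

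(ii) By (i), $G$ is facet-producing. Let $G[T]$ be facet-producing with $\alpha(T)=\alpha$. A *run* is a maximal subpath, inside $T$, of one of the added paths. Every maximum stable set of $G[T]$ meets exactly one run. The *excess* of a run is the number of these sets that meet it, minus its number of vertices.

A run with fewer than $\alpha-1$ vertices has negative excess. Any other run has excess $\kappa-\alpha+1$, where $\kappa\le\alpha$ counts its sets of the second kind. So the excess is at most $1$. If it equals $1$, the run is the whole path of an edge $e\subseteq T$. Let $\mathcal F$ be the set of such edges.

Since $G[T]$ has at least $|T|$ maximum stable sets, the total excess is at least $|T\cap U|$. Thus $|\mathcal F|\ge|T\cap U|$. If $\mathcal F$ were empty, then $T\cap U$ would be empty and every run would have negative excess, which is impossible. So $\mathcal F$ is nonempty and covers at most $|\mathcal F|$ vertices. Hence $\mathcal F=\mathcal E$ and $T=V$.

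To obtain $G'$, add one vertex to each $L_j$ and link the new vertices in a directed cycle, with no links to old vertices. They induce an $(n,2)$-circulant. The classes, ordered by their initial points, satisfy Definition 1. The only new maximum stable sets are those of the circulant, so (i) persists by Theorem 1. □

Part (ii) applies to every rank-minimal graph $H$ with $\alpha(H)\ge3$. Take as edges $|V(H)|$ linearly independent maximum stable sets of $H$. A proper nonempty subfamily $\mathcal F$ covering at most $|\mathcal F|$ vertices would give a smaller facet-producing subgraph with the same stability number. Thus each such $H$ can be encoded in a rank-minimal graph with a unit model.

Theorems 3 and 4 settle the reach of clique-circulants for rank facets in the hierarchy $\mathcal A_k$. For separation, Theorems 5 and 6 leave a gap that we have not closed.

**Question 1** *Can rank inequalities be separated in polynomial time for circular-arc graphs, or for all of $\mathcal A_3$, given a model?*

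## A Proof of Lemma 1

Let $(\Phi,\mathcal I)$ satisfy Definition 3. We may assume that every occupied point lies in a member of $\mathcal I$, by giving isolated vertices private members.

For an occupied point $z$, let $\rho(z)$ be the farthest point reachable clockwise from $z$ within one member. Assign to the vertices at $z$ the arc $[z,\rho(z)+\varepsilon_z]$. Here $\varepsilon_z=0$ if $[z,\rho(z)]\in\mathcal I$, and otherwise $\varepsilon_z$ is small and positive. Points with the same $\rho$ lie in one member, and we let $\varepsilon_z$ increase strictly along it. Since $\rho$ is nondecreasing, the arcs are proper and satisfy (M1).

Another occupied point $z'$ lies in the arc of $z$ exactly when some member contains $z$ followed by $z'$. It is the final point of that arc exactly when $[z,z']\in\mathcal I$. This gives (M2). A chain of three arcs would give two members sharing an endpoint, so there is none.

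Conversely, take a unit model with bounded chains. Let $\Phi(v)$ be the initial point of $I_v$. Let $\mathcal I$ consist of the distinct arcs, with the last arc of each maximal chain shifted slightly backward. A shifted arc contains the same occupied points as before, and none of them is one of its ends. Conditions (i) and (iii) follow. The only shared endpoints lie between consecutive unshifted arcs of a chain. □

## B Proof of Theorem 5

Take the proper model of Lemma 1 on $\mathbb R/\mathbb Z$, and fix $x\ge0$. A *contact* is a point where one arc ends and another starts. The *sites* are the contacts, together with one point from each open segment between consecutive endpoints. We lift all sites to $\mathbb R$.

A contact between classes $A,B$ costs the minimum weight of a set whose removal from $A\cup B$ leaves a clique. This is a bipartite vertex cover problem. Other sites cost zero. A *step* is a pair of sites $q<q'\le q+1$. It costs the total weight of the vertices having a lift inside the open interval $(q,q')$.

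A *tour of type $(n,p)$*, for integers $1\le p\le n\le N$, is a sequence of steps $q_0<\dots<q_n=q_0+p$. Its cost is the cost of its steps and of the sites $q_1,\dots,q_n$.

**Claim 3** *A tour of type $(n,p)$ and cost $\gamma$ yields a set $T$ with $\alpha(T)\le\lfloor n/p\rfloor$ and $x(V\setminus T)\le\gamma$.*

Delete every vertex paid for by the tour, and call the rest $T$. Extend the tour by $q_{j+n}=q_j+p$. Every lift of a vertex of $T$ contains some $q_j$. Two lifts belonging to a stable set $S\subseteq T$ cannot contain the same $q_j$. Such a point would be a contact, and there the surviving vertices of the two classes form a clique. Counting over one period gives $p|S|\le n$. *(end of the claim)*

**Claim 4** *For every nonempty $T$ there is a tour of some type $(n,p)$ with $\lfloor n/p\rfloor=\alpha(T)$ and cost at most $x(V\setminus T)$.*

Apply Lemmas 2–4 to $G[T]$ with the inherited model. The only modification is to prolong the arc of $A$ when $A\cap T$ and $B\cap T$ are nonempty and complete to each other at a contact. Make each prolongation so short that it reaches no further site.

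Let $t_i$ be the last site strictly before $e_i$. It is a contact exactly when $J_i$ was prolonged. The $t_i$ increase strictly, and no original endpoint lies in $(t_i,e_i)$. Consider the tour $t_0,t_p,\dots,t_{np}$. Since $\gcd(n,p)=1$, it uses each site $t_i$ and each step $(t_i,t_{i+p})$ once, up to translation.

A visited contact costs at most $x((A\cup B)\setminus T)$, and both its classes meet $T$. Distinct contacts involve disjoint classes, because chains have at most two arcs.

An original lifted interval $J$ inside $(t_i,t_{i+p})$ starts at or after $e_i$. It ends before $e_{i+p}$, even if prolonged. By Lemma 3(a), its class misses $T$. Its vertices are therefore not counted in our bounds for the contacts.

Suppose that $J$ also lies inside $(t_j,t_{j+p})$, with $j>i$. Then it starts at or after $e_{i+1}>s_{i+p}$, and it ends before $t_{i+p}$. So it lies strictly inside the original interval of $J_{i+p}$, contradicting properness. Thus only vertices outside $T$ are counted, each at most once. *(end of the claim)*

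By the two claims, a vector $x\ge0$ lies in $RSTAB(G)$ exactly when every tour of type $(n,p)$ costs at least $x(V)-\lfloor n/p\rfloor$. A cheaper tour yields a violated rank inequality by Claim 3.

We may take $q_0\in[0,1)$. The cheapest tours are then shortest paths in an acyclic network with polynomially many nodes $(q_0,j,q_j)$. This proves the algorithmic statement.

Lower bounds on these shortest paths can be expressed with node potentials and polynomially many inequalities. Step costs are linear in $x$. By the König–Egerváry theorem, the cost of a contact is the maximum of $\sum_e f_e$ over vectors $f\ge0$ on the non-edges between its classes, subject to $\sum_{e\ni v}f_e\le x_v$. Introducing these $f_e$ as variables gives an extended formulation of polynomial size. A pair $(\Phi,\mathcal I)$, if not given, can be computed in polynomial time [12]. □
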